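# SAMPLE ADDITIVE PRINCIPAL COMPONENTS AND THE STRONG LIMIT OF RANK PERMUTATIONS

Claude

*Autonomous unpublished manuscript*

Additive principal components (APCs) describe data by approximate equations $\sum_i\phi_i(X_i)\approx0$. A flexible smoother finds such equations in noise and distorts those that are real. We determine both effects in the limit, for a fixed number $p$ of continuous variables and for smoothers that are circular convolutions in the ranks, with degrees of freedom proportional to the sample size.

These smoothers are functions of the $p$ permutations that send an observation to its successor in each variable. Suppose the bivariate copula densities are bounded by $h(x)h(y)$ with $h$ square integrable. We show that the extreme eigenvalues of *every* self-adjoint matrix polynomial in these permutations converge, with multiplicity, to those of an explicit operator built from the population APC problem, if and only if a trivariate condition holds. The condition excludes two-dimensional concentration of any three variables.

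Under both conditions, trigonometric regression with $\gamma n$ degrees of freedom per variable, $p\gamma<1$, moves a population eigenvalue $\lambda$ to $\lambda+\gamma\lambda(p-\lambda)/(\lambda-1)$ if $(\lambda-1)^2>(p-1)\gamma/(1-\gamma)$. Otherwise the component is lost in the noise.

*Key words and phrases.* Concurvity, copula, permuton, parallel analysis, random permutations, strong convergence.

## 1. Introduction

The sampling behavior of *linear* principal components is well understood when the number of parameters is comparable to the sample size. Noise fills an interval of eigenvalues, and a population component appears, at a displaced position, only if it exceeds a threshold [Baik, Ben Arous and Péché (2005)]. For *additive* principal components the parameters come from smoothing, and a few variables suffice to produce very many of them.

Donnell, Buja and Stuetzle (1994) proposed the smallest APCs for estimating implicit equations and diagnosing concurvity. They left open how small an eigenvalue must be to count as real, when to stop accepting further ones, and how the smoother and its bandwidth affect the result. Tan, Buja and Ma (2015) proved consistency of penalized APCs, and Guo and Zhang (2022) studied the population eigenvalues. Neither describes what happens when a fixed fraction of the degrees of freedom is spent on smoothing.

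The random matrices in this problem have little independence. The $n$ observations supply only $pn$ numbers, and a rank smoother uses only the $p$ orderings they induce. For independent uniform permutations, Friedman (2008) and Bordenave and Collins (2019) showed that the spectra converge to those of operators on a free group, with no outliers. This property is called strong convergence. The orderings of dependent variables are neither independent nor free of outliers. We find their strong limit and a necessary and sufficient condition for it, within a class that includes all nonsingular Gaussian copulas. The outliers are governed by the population APC operator.

The closest earlier results concern graphs with planted structure. Bordenave, Lelarge and Massoulié (2018) and Stephan and Massoulié (2022) locate the outliers of the non-backtracking matrix when edges are conditionally independent. A recent preprint (arXiv:2612.17118) proves strong convergence, with outliers, for a regular block model with prescribed edge counts between colors. Here the dependence may have infinite rank, the joint law may be singular, and the edges are determined by order statistics. For $p=2$, our least squares formula agrees with the one Bao, Hu, Pan and Zhou (2019) obtained for canonical correlations of high-dimensional Gaussian vectors.

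Section 2 gives definitions and the main theorem, and Section 3 its consequences for data analysis. Section 4 proves the main theorem. Section 5 carries out the calculations for particular estimators.

## 2. Motivation and definitions

**2.1. Motivation.** Let $p\ge2$ be fixed and let $X=(X_1,\dots,X_p)$ have continuous marginals. Since only ranks are used, we take each $X_i$ uniform on $[0,1)$, regarded as a circle. Let $H$ be the space of centered complex $L_2$ functions of $X$. Let $H_i$ be the subspace of functions of $X_i$, with orthogonal projection $P_i$. On $\mathbf H=\bigoplus_iH_i$ put
$$S(\phi_1,\dots,\phi_p)=\sum_i\phi_i,\qquad \mathbf P=S^*S,\qquad \mathbf K=\mathbf P-I .$$
The population APCs are the eigenvectors of $\mathbf P$. The operator $\mathbf K$ has zero diagonal blocks and off-diagonal blocks $K_{ij}=P_i|_{H_j}$.

Let $X(1),\dots,X(n)$ be independent copies of $X$. Write $\sigma_is$ for the observation that follows $s$ in the cyclic ordering by the $i$th variable, and put $(U_ix)(s)=x(\sigma_is)$. A running mean of ranks, with wrap-around at the ends, is a polynomial in $U_i$ and $U_i^{-1}$. Any finite sequence of such smoothing steps and linear combinations is therefore a polynomial in the noncommuting matrices $U_i^{\pm1}$. This includes finitely many iterations of backfitting or, up to normalization, of the APC power algorithm.

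Let $\mathbb F$ be the free group on $g_1,\dots,g_p$, with identity $e$. We say that the letters $g_i^{\pm1}$ have *color* $i$. A *polynomial* is a finite sum $Y=\sum_wy_ww$, with $w\in\mathbb F$ and with $k\times k$ matrix coefficients for some $k$. Substituting $U_i$ for $g_i$ turns $w$ into a matrix $U_w$. Its restriction to centered vectors is denoted $\pi_n(w)$, and $\pi_n(Y)=\sum y_w\otimes\pi_n(w)$. The regular representation on $\ell_2(\mathbb F)$ is denoted $\pi_0$. We call the spectrum of $\pi_0(Y)$ the *null spectrum*.

**2.2. The limit operator.** A function of $X_i$ hardly changes between neighbors in the $i$th ordering, so $U_i$ nearly fixes it. A function orthogonal to $H_i$ behaves like white noise along that ordering, and $U_i$ shifts it.

**Definition 2.1.** Put $\mathcal H_e=H$, and $\mathcal H_w=H\ominus H_i$ if the reduced word $w$ ends in color $i$. On $\mathcal H=\bigoplus_w\delta_w\otimes\mathcal H_w$, let $\pi(g_i)$ fix $\delta_e\otimes H_i$ and act on the orthogonal complement by $\delta_w\otimes\phi\mapsto\delta_{g_iw}\otimes\phi$.

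This is an instance of the free product constructions of Bożejko (1986) and Boca (1991). The $\pi(g_i)$ are unitary. Identify $H$ with $\delta_e\otimes H$. The vectors $\pi(w)\phi$, $\phi\in H$, span a dense subspace. If the letters of a reduced word $w$ have colors $i_1,\dots,i_r$, then
$$\langle\phi,\pi(w)\psi\rangle=\langle\phi,P_{i_1}\cdots P_{i_r}\psi\rangle,\qquad\phi,\psi\in H,\tag{1}$$
because a component that leaves $H$ cannot return along a reduced word.

**2.3. Eigenproperties.** We use two conditions.

**(A)** For $i\ne j$, the pair $(X_i,X_j)$ has a density $c_{ij}(x,y)\le h(x)h(y)$, where $\int_0^1h^2<\infty$.

**(B)** For distinct $i,j,l$ and an independent copy $X'$,
$$\mathbf{prob}\Big(\max_{a\in\{i,j,l\}}|X_a-X_a'|\le\varepsilon\Big)=o(\varepsilon^2)\quad\text{as }\varepsilon\to0 .$$

Condition (A) makes $\mathbf K$ Hilbert–Schmidt. It holds for bounded copula densities. It also holds for Gaussian copulas whose correlations are at most $\rho<1$ in modulus: on the normal scale, take $h(x)=C\exp\{\rho x^2/(2+2\rho)\}$.

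Condition (B) is vacuous for $p=2$. Under (A), it holds whenever the conditional law of $X_l$ given $(X_i,X_j)$ has no atoms. To see this, cover the circle by $M$ equally spaced arcs $J$ of length $2/M$. For $\varepsilon<1/M$, the probability in (B) is at most
$$4\varepsilon^2\sum_J\big\|c_{ij}\,\mathbf{prob}(X_l\in J\mid X_i,X_j)\big\|_2^2 ,$$
and the sum tends to zero with $1/M$ by dominated convergence. In particular, (B) permits exact concurvity among four or more variables.

For a bounded self-adjoint $T$, let $e_j(T)$ be the supremum, over $j$-dimensional subspaces, of the minimum of $\langle x,Tx\rangle$ on their unit spheres. For a matrix this is the $j$th largest eigenvalue.

**Theorem 2.2.** *Assume (A). For every self-adjoint polynomial $Y$, the essential spectrum of $\pi(Y)$ is the null spectrum. Moreover, (B) holds if and only if*
$$e_j(\pi_n(Y))\longrightarrow e_j(\pi(Y))\quad\text{in probability}\tag{2}$$
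*for every self-adjoint polynomial $Y$ and every $j\ge1$.*

Under (A) and (B), three consequences are immediate.

1. For every polynomial, $\|\pi_n(Y)\|\to\|\pi(Y)\|$ in probability. Apply (2) to $Y^*Y$.
2. By uniform approximation, (2) extends to polynomials in continuous functions of the $g_i$.
3. For the same reason, (2) extends to continuous functions of $Y$. It therefore also counts the eigenvalues in gaps of the null spectrum.

## 3. Interpretation and use of sample eigenvalues

**3.1. Least squares APCs.** Let $\lambda_1^-\le\lambda_2^-\le\cdots$ be the eigenvalues of $\mathbf P$ below 1, and $\lambda_1^+\ge\lambda_2^+\ge\cdots$ those above 1. A finite list is continued with ones.

For even $d$, estimate $\phi_i$ in the span of $\cos(2\pi\nu R_i/n)$ and $\sin(2\pi\nu R_i/n)$, $1\le\nu\le d/2$, where $R_i$ is the rank in variable $i$. Let $\hat\lambda_j^-(d)$ and $\hat\lambda_j^+(d)$ be the $j$th smallest and $j$th largest sample APC eigenvalues of these spaces. With $\gamma=d/n$, put
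$$\tau=\sqrt{\frac{(p-1)\gamma}{1-\gamma}},\qquad T_\gamma(\lambda)=\lambda+\gamma\frac{\lambda(p-\lambda)}{\lambda-1},$$
$$\theta_\pm=T_\gamma(1\pm\tau)=\big(\sqrt{1-\gamma}\pm\sqrt{(p-1)\gamma}\big)^2 .$$

**Theorem 3.1.** *Assume (A) and (B).*

(a) *Fix $j$, a number $\gamma_0\in(0,1/p)$ and a sequence $d_n\to\infty$. In probability, uniformly over even $d\in[d_n,\gamma_0n]$,*
$$\hat\lambda_j^-(d)-T_\gamma\big(\min\{\lambda_j^-,1-\tau\}\big)\to0,\qquad \hat\lambda_j^+(d)-T_\gamma\big(\max\{\lambda_j^+,1+\tau\}\big)\to0 .$$

(b) *Let $d/n\to\gamma\in(0,1/p)$, and evaluate on the sample a population APC vector $\Phi$ with eigenvalue $\lambda$. If $\lambda$ is simple and $|\lambda-1|>\tau$, the squared cosine between $\Phi$ and the corresponding sample APC vector converges in probability to*
$$\frac{(\lambda-1)^2-\tau^2}{(\lambda-1+\tau^2)\,((1-\gamma)\lambda-1)} .$$
*If $|\lambda-1|\le\tau$, the largest squared cosine between $\Phi$ and any sample APC vector tends to zero in probability.*

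The following points guide its use.

1. *How small is small.* Independent variables produce eigenvalues down to $\theta_-$. This is also the limit of the smallest eigenvalue after permuting the columns of the data, as in parallel analysis [Buja and Eyuboglu (1992)].
2. *When to stop.* Let $d/n\to\gamma\in(0,1/p)$ and fix a small enough $\varepsilon>0$. With probability tending to one, the number of sample eigenvalues below $\theta_--\varepsilon$ equals the number of population eigenvalues below $1-\tau$. Real components do not move the noise edge.
3. *Bias.* For an accepted eigenvalue $\hat\lambda$, the smaller root of $T_\gamma(\lambda)=\hat\lambda$ is a consistent estimate. Two accepted eigenvalues have the same limit exactly when their population values coincide.
4. *Adaptivity.* Since (a) is uniform, it holds for any data-driven $d$ in the stated range. The uncorrected eigenvalues are consistent whenever $d\to\infty$ and $d/n\to0$ in probability.

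Donnell, Buja and Stuetzle suggest keeping the total degrees of freedom within about $n/5$. With ten variables, that bound gives $\gamma=0.02$ and $\tau=3/7$, and the limits are:

| Population eigenvalue | 0 | 0.1 | 0.3 | 0.5 | 4/7 to 1 |
|---|---|---|---|---|---|
| Sample eigenvalue | 0 | 0.078 | 0.217 | 0.310 | 0.320 |
| Squared cosine | 1 | 0.97 | 0.84 | 0.41 | 0 |

**3.2. An example with artifactual eigenvalues.** Let $p\ge3$ and $X_i=V+iW$ modulo 1, with $V$ and $W$ independent and uniform. The variables are pairwise independent, so $\mathbf P=I$. But (B) fails, and hence so does (2). On a surface, two observations that are neighbors in two orderings are often neighbors in a third, and one such pair suffices to create an outlier for a suitable polynomial. Thus population APCs depend only on bivariate marginals, but spectra of rank operators need not.

## 4. Eigencharacterization of rank operators

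We first treat *pencils*, that is, polynomials
$$A=a_0+\sum_i(a_ig_i+a_i^*g_i^{-1}),\qquad a_0=a_0^* .$$
We show that the expected eigenvalue count differs from its null value by a bounded distribution, and then identify that distribution from its moments. This plan comes from Haagerup and Thorbjørnsen (2005) and from Chen, Garza-Vargas, Tropp and van Handel (2024). The latter obtain the bound from the rational dependence of moments on $n$, which is not available here. We obtain it by deleting one observation. Condition (A) is assumed throughout.

**Proposition 4.1.** *For each pencil there are $C$ and $M$ such that, for all $n$ and all $f\in C_c^\infty(\mathbb R)$,*
$$\big|\mathbf E\operatorname{Tr}f(\pi_n(A))-n\operatorname{tr}f(\pi_0(A))(e,e)\big|\le C\|f\|_{C^M}.$$

The proof occupies Sections 4.1–4.3. It uses approximate subordination functions [Bao, Erdős and Schnelli (2017)], resampling to control resolvent entries [Bauerschmidt, Huang and Yau (2019)], and a weighted distance like that of Froese, Hasler and Spitzer (2007).

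**4.1. Deleting an observation.** In Sections 4.1–4.3, $A=a_0+\sum A_i$ also denotes the $n\times n$ block matrix with $A_i=a_i\otimes U_i+a_i^*\otimes U_i^*$. Including the constant vectors adds only $k$ eigenvalues. Let $z$ range over a bounded set with $\eta=\operatorname{Im}z\in(0,1]$. Put $G=(z-A)^{-1}$ and $G_e=(z-\pi_0(A))^{-1}(e,e)$.

We write $u\lesssim v$ for $u\le C\eta^{-C}v$, with $C$ independent of $n$, $z$ and all indices. In these three sections $O(\cdot)$ has the same meaning. By the Helffer–Sjöstrand formula it suffices to prove
$$\|\mathbf EG(s,s)-G_e\|\lesssim1/n.\tag{3}$$
We may assume $n\ge C\eta^{-C}$ for a large $C$, since (3) is trivial otherwise. Three standard facts are used repeatedly.

* Any principal submatrix $M$ of the resolvent of a bounded Hermitian matrix has $-\operatorname{Im}M\ge c\eta$. Hence $\|M\|+\|M^{-1}\|\lesssim1$.
* If $\omega$ is block diagonal with $\operatorname{Im}\omega\ge\eta$, the entries of $(\omega-A_i)^{-1}$ at distance $r$ along the $i$th ordering are $O(e^{-c\eta r})$. The same holds after deleting a vertex. This is the Combes–Thomas bound, obtained by conjugating with an exponential weight.
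* A quantity attached to $s$ without reference to the labels has the same expectation at $s$ and at $\sigma_i^rs$, as one sees by averaging over $s$.

Let $G^s$ be the resolvent of $A$ with row and column $s$ deleted, extended by zero. Define
$$m_j(s)=(A_jG^sA_j)(s,s),\qquad \omega_i(s)=z-a_0-\sum_{j\ne i}m_j(s),$$
$$x_i(s)=\sum_{j\ne i}\sum_{l\ne j}(A_jG^sA_l)(s,s),\qquad x(s)=\sum_j\sum_{l\ne j}(A_jG^sA_l)(s,s).$$
Then $\operatorname{Im}\omega_i\ge\eta$, and Schur's formula gives
$$G(s,s)^{-1}=\omega_i(s)-m_i(s)-x(s).\tag{4}$$
For $u\ne s$ we have $G(u,t)=G^s(u,t)+(G^sA)(u,s)G(s,t)$. Insert this in the terms of color $j\ne i$ in row $s$ of $(z-A)G=I$. The result is
$$(\omega_i-A_i)G=I+Z_i,\qquad Z_i(s,t)=\sum_{j\ne i}(A_jG^s)(s,t)+x_i(s)G(s,t).\tag{5}$$

Let $\tilde G$ be the resolvent for the sample without $s$. Its matrix is the deleted matrix plus $V=\sum V_l$, where $V_l$ is the edge joining $\sigma_l^{-1}s$ to $\sigma_ls$. Hence
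$$\tilde G=G^s+G^sV\tilde G=G^s+\tilde GVG^s.\tag{6}$$

A *cross entry of order $r$* is an entry at $(u,w)$ or $(w,u)$, where $u=\sigma_j^{\pm1}s$, $w\in\{\sigma_i^{\pm1}s,\sigma_i^rs\}$ and $i\ne j$. We take $|r|\le n/2$. Let $\xi_s(r)$ be the largest norm of such an entry of $G^s$. Then $x(s)$, $x_i(s)$ and $Z_i(s,\sigma_i^rs)$ are all $O(\xi_s(r))$.

A sample cuts each of the $p$ circles into *gaps* $J$. Write $h(J)=\int_Jh$, and let $Q=\sum_Jh(J)^2$, summed over all gaps of all circles. If $J_i(y)$ is the gap containing $y$ on circle $i$, then $Q\le\sum_i\int h(y)^2|J_i(y)|\,dy$. Minkowski's inequality gives $\mathbf EQ^2\le C/n^2$.

**Lemma 4.2.** *Let $\tilde Q$ belong to the sample without $s$. Given that sample, the conditional expectation of $\xi_s(r)^2$ is $O(\tilde Q)$. The same holds for the cross entries of $\tilde G$. In particular, $\mathbf E\xi_s(r)^2\lesssim1/n$.*

**Proof.** We may take $r\ne0$. The vertices $u$ and $w$ are one-to-one functions of the gaps $J,J'$ containing $X_j(s),X_i(s)$. By (A), the conditional expectation of $\|\tilde G(u,w)\|^2$ is at most
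$$\sum_{J,J'}\tfrac12\big(h(J)^2+h(J')^2\big)\|\tilde G(u_J,w_{J'})\|^2\le k\tilde Q/\eta^2 .$$

Let $\tilde\xi$ be the largest norm of a cross entry of $\tilde G$. It remains to show $\xi_s(r)\lesssim\tilde\xi$. This is trivial if $\tilde\xi\ge c\eta$. Otherwise fix $i$, and consider the $p$ sets $\{\sigma_l^{\pm1}s\}$, with $\sigma_i^rs$ added to the $i$th. They are disjoint, since diagonal entries have norm at least $c\eta$. On their union $\Omega$, Schur's formula gives
$$(G^s_\Omega)^{-1}=(\tilde G_\Omega)^{-1}+V,$$
and $V$ is block diagonal for this partition. Now $\tilde G_\Omega$ is within $O(\tilde\xi)$ of its block-diagonal part. Both inversions preserve this property, because the matrices and their block-diagonal parts have definite imaginary parts of size at least $c\eta$. ∎

**4.2. Second moments.** Put $R_i=(\omega_i-A_i)^{-1}$, and let $R_i^s$ be the corresponding inverse with $s$ deleted. Define
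$$\hat m_i(s)=(A_iR_i^sA_i)(s,s)=\omega_i(s)-R_i(s,s)^{-1}.$$
By (5), $G-R_i=R_iZ_i$. Together with (4), this gives
$$\varepsilon_i(s):=m_i(s)-\hat m_i(s)=R_i(s,s)^{-1}(R_iZ_i)(s,s)\,G(s,s)^{-1}-x(s).\tag{7}$$
By Lemma 4.2 and exponential decay, $\varepsilon_i(s)$ and $(G-R_i)(s,\sigma_i^rs)$ have $L_2$ norm $O(n^{-1/2})$.

Let $\omega_i^0$ and $m_i^0$ be the values of $\omega_i$ and $m_i$ for $\pi_0(A)$ on the Cayley tree. There all cross entries vanish, and $m_i^0$ is given by the formula for $\hat m_i$ on an infinite line with constant $\omega_i^0$. Let $R_i^{0,s}$ and $\hat m_i^0$ be computed on the $n$-cycle with this constant. Cutting the cycle opposite $s$ shows that $\|\hat m_i^0-m_i^0\|\lesssim e^{-c\eta n}\lesssim1/n$.

**Lemma 4.3.** *The differences $\delta_i=\omega_i-\omega_i^0$ satisfy*
$$\mathbf E\|\delta_i(s)\|^2\lesssim1/n,\qquad \|\mathbf E\delta_i(s)\|\lesssim1/n+\max_j\|\mathbf E\varepsilon_j(s)\| .$$

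**Proof.** Put $L_j(s,r)=(A_jR_j^s)(s,\sigma_j^rs)$ and $N_j(r)=(R_j^{0,s}A_j)(\sigma_j^rs,s)$. The latter is deterministic. Below, $\sum'$ runs over $j\ne i$ and nonzero $r$ modulo $n$. The resolvent identity gives
$$\delta_i(s)=\sum{}'L_j(s,r)\,\delta_j(\sigma_j^rs)\,N_j(r)-\sum_{j\ne i}\varepsilon_j(s)+O(1/n).\tag{8}$$
Write $W_i=\operatorname{Im}\omega_i$ and $W_i^0=\operatorname{Im}\omega_i^0$. Taking imaginary parts of $\hat m_j$ and $\hat m_j^0$ gives
$$\sum{}'L_j(s,r)W_j(\sigma_j^rs)L_j(s,r)^*=W_i(s)-\eta+\sum_{j\ne i}\operatorname{Im}\varepsilon_j(s),$$
$$\sum{}'N_j(r)^*W_j^0N_j(r)=W_i^0-\eta+O(1/n)\le W_i^0 .$$

Suppose $\sum_j\|\varepsilon_j(s)\|\le\eta/2$. Then the first sum is at most $(1-\alpha)W_i(s)$ with $\alpha=c\eta^2$. In other words, the block row with entries $W_i^{-1/2}L_jW_j^{1/2}$ has squared norm at most $1-\alpha$. Put $D_i=\delta_i^*W_i^{-1}\delta_i$. Apply this bound to (8), using
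$$(u+v)^*(u+v)\le(1+\alpha)u^*u+(1+\alpha^{-1})v^*v .$$
We obtain
$$D_i(s)\le(1-\alpha^2)\sum{}'N_j(r)^*D_j(\sigma_j^rs)N_j(r)+O\Big(\sum_j\|\varepsilon_j(s)\|^2+n^{-2}\Big).$$
This also holds when $\sum_j\|\varepsilon_j(s)\|>\eta/2$, because $\|D_i\|\lesssim1$.

Let $t$ be the smallest number with $\mathbf ED_i\le tW_i^0$ for all $i$. Taking expectations gives $t\le(1-\alpha^2)t+O(1/n)$, which proves the first claim.

Let $L_j^0(r)$ be the value of $L_j(s,r)$ at $\omega_j^0$. By the first claim and the resolvent identity, their difference has $L_2$ norm $O(n^{-1/2}e^{-c\eta|r|})$. Hence (8) yields
$$\mathbf E\delta_i=\sum{}'L_j^0(r)(\mathbf E\delta_j)N_j(r)-\sum_{j\ne i}\mathbf E\varepsilon_j+O(1/n).$$
The same contraction argument, with $L^0,W^0$ in place of $L,W$, proves the second claim. ∎

Call a random matrix *nearly constant* if it is $O(1)$ and lies within $O(n^{-1/2})$ of a deterministic matrix in $L_2$. By Lemma 4.3, the entries of $R_i$, and hence of $G$, at $(\sigma_i^rs,\sigma_i^{r'}s)$ are nearly constant. So are $R_i(s,s)^{-1}$ and $G(s,s)^{-1}$. So are the same entries of $G^s=G-G(\cdot,s)G(s,s)^{-1}G(s,\cdot)$. For $R_i(s,\sigma_i^rs)$, both bounds carry an extra factor $e^{-c\eta|r|}$.

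**4.3. First moments.** Cross entries have size $n^{-1/2}$, but their means are smaller.

**Lemma 4.4.** *For $i\ne j$, $\ \|\mathbf EG^s(\sigma_j^{\pm1}s,\sigma_i^rs)\|\lesssim(1+|r|)/n$.*

**Proof.** *Step 1: reduction to $\tilde G$.* From (6),
$$(I-G^sV_j)\tilde G(I-V_iG^s)=G^s+G^s(V-V_i-V_j)G^s+G^s(V-V_j)\tilde G(V-V_i)G^s .$$
At the entry in question, the last two terms are $O(\xi_s(r)^2)$. The left side is a sum of at most nine cross entries of $\tilde G$, with nearly constant coefficients. By Lemma 4.2, replacing the coefficients by constants costs $O(1/n)$ in expectation. It thus suffices to prove the bound for $\tilde G$.

*Step 2: a second deletion.* From now on, $G$ and $Q$ refer to the sample of size $N=n-1$. Let $t_i(y,r)$ be $\sigma_i^r$ applied to the last observation before $y$ on circle $i$. Let $v_x$ be the block column
$$v_x(t)=I_k\int c_{ji}(x,y)\,1\{t_i(y,r)=t\}\,dy .$$
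After changing $r$ by at most one, the mean to be bounded is $\mathbf E\int(Gv_x)(t_j(x,b))\,dx$ with $b\in\{0,1\}$. Use $G=R_j(I+Z_j)$ and the decay of $R_j$. It is then enough to show, uniformly over all integers $b$, that
$$N\,\mathbf E\int_{I_t}\|((I+Z_j)v_x)(t)\|\,dx\lesssim(1+|r|)/n.\tag{9}$$
Here $t$ is a fixed label, and $I_t=\{x:t_j(x,b)=t\}$ is a single gap.

Let $G'$, $Q'$ and $v_x'$ be computed from the sample without $t$. The two versions of $t_i(y,r)$ agree outside an arc $I_t'$ made of at most $2|r|+2$ gaps around $t$. Thus $\|v_x-v_x'\|_1\le2h(x)h(I_t')$. By the Cauchy–Schwarz inequality, replacing $v_x$ by $v_x'$ in (9) costs
$$O\Big(\mathbf E\sum_th(I_t)h(I_t')\Big)=O\big((1+|r|)\mathbf EQ\big)=O\big((1+|r|)/n\big).$$

Next, $v_x'(t)=0$ and $\|v_x'\|_2\le Ch(x)\sqrt{Q'}$. By (5) and $G^t=(I-G^tV)G'$,
$$\|(Z_jv_x')(t)\|\lesssim\xi_t(1)\,h(x)\sqrt{Q'}+\sum_{l\ne j}\sum_\pm\|(G'v_x')(\sigma_l^{\pm1}t)\| .$$
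The first term contributes at most
$$N\big(\mathbf E\,\xi_t(1)^2Q'\big)^{1/2}\big(\mathbf Eh(I_t)^2\big)^{1/2}\lesssim N\cdot n^{-1}\cdot n^{-1}$$
to (9), by Lemma 4.2 and $\mathbf Eh(I_t)^2\le\mathbf EQ/N$.

For each remaining term, condition on the sample without $t$. Let $J,J'$ be its gaps containing $X_j(t),X_l(t)$. Then $I_t$ lies in a gap $J^+$ at a fixed offset from $J$, and $\sigma_l^{\pm1}t=u_{J'}$ is a one-to-one function of $J'$. The conditional expectation of the integral is at most
$$\sum_Jh(J)\int_{J^+}\sum_{J'}h(J')\|(G'v_x')(u_{J'})\|\,dx\lesssim Q'\sum_Jh(J)h(J^+)\le Q'^2 .$$
Since $N\mathbf EQ'^2\le C/n$, this proves (9). ∎

**Proof of Proposition 4.1.** Lemma 4.4 gives $\mathbf Ex(s)=O(1/n)$. As $G(s,\sigma_i^rs)$ is nearly constant, it also gives $\mathbf EZ_i(s,\sigma_i^rs)=O((1+|r|)/n)$. Replace the nearly constant factors in (7) by constants and sum the exponentially decaying series. This yields $\mathbf E\varepsilon_i=O(1/n)$, and so $\mathbf E\delta_i=O(1/n)$ by Lemma 4.3. By (4),
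$$\Delta:=G(s,s)^{-1}-G_e^{-1}=\frac1{p-1}\sum_i\delta_i(s)-x(s).$$
Both $\mathbf E\Delta$ and $\mathbf E\|\Delta\|^2$ are $O(1/n)$. Since $G(s,s)-G_e=-G_e\Delta G_e+O(\|\Delta\|^2)$, (3) follows. ∎

**4.4. Paths and cycles.** A *pattern* is a finite connected graph with directed, colored edges and no cycle of a single color. Multiple edges are allowed, and directions are ignored in speaking of cycles. Attach independent copies of $X$ to its $v$ vertices. For an edge $a$, let $\Delta_a$ be the circular distance between its endpoints in the coordinate given by its color. Fix $c>0$ and define the *weight*
$$W_n=n^v\,\mathbf E\exp\Big(-cn\sum_a\Delta_a\Big).$$
An edge is realized by $\sigma_i$ only if no observation falls between its endpoints. Hence, for small $c$, the expected number of copies of the pattern in the sample is $O(W_n)$.

**Lemma 4.5.** *The weight is $O(n)$ for a tree and $O(1)$ for any other pattern. Under (B), it is $o(1)$ for a pattern with at least two independent cycles.*

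**Proof.** Integrating out a leaf costs a bounded factor. This settles trees and lets us assume that all degrees are at least two. Call a maximal connected set of edges of one color a *run*. A run is a tree, so at least two of its vertices meet another color.

Divide the circle into $n$ equal cells. Prescribe for each edge the difference $k_a$ of the cell indices at its ends. The factors $\exp(-c\sum|k_a|)$ are summable, so it suffices to bound $n^v$ times the probability of these differences, uniformly in $(k_a)$.

Each run has one free cell index. The quantity to be bounded is $\sum\prod_uT_u$, summed over these indices. Here $T_u$ is $n$ times the probability that vertex $u$ falls in its prescribed cells. There are three cases.

* If $u$ meets one color, then $T_u=1$.
* If $u$ meets colors $i\ne j$, the array $T_u$ has $\ell_2$ norm at most $\|c_{ij}\|_2$.
* If $u$ meets three or more colors, then also $\|T_u\|_2\to0$ under (B), since $\|T_u\|_2^2$ is $n^2$ times the probability that two copies of $X$ share their cells.

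Every index occurs in at least two arrays of multicolored vertices. The generalized Cauchy–Schwarz inequality [Finner (1992)] bounds the sum by the product of their $\ell_2$ norms. This gives $O(1)$, and $o(1)$ under (B) if some vertex meets three colors.

In the remaining case, two independent cycles force the number of two-colored vertices to exceed the number of runs. Split each $c_{ij}$ at height $M$. The bounded parts have $T_u\le M/n$, so their product contributes $O_M(1/n)$. Every other term is $O(\max\|c_{ij}1\{c_{ij}>M\}\|_2)$. Let $n\to\infty$ and then $M\to\infty$. ∎

Suppose a cyclically reduced word $w$ has at least two colors. Let $i_1,\dots,i_r$ be the colors of its maximal one-color stretches, read around the circle. Put
$$\chi(w)=\operatorname{Tr}(K_{i_1i_2}\cdots K_{i_ri_1}).$$
Then $|\chi(w)|\le\|\mathbf K\|_{HS}^2$. Part (b) below is the analogue for dependent ranks of a formula of Nica (1994).

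**Lemma 4.6.** (a) *For $\phi,\psi\in H$, evaluated on the sample, $n^{-1}\langle\phi,U_w\psi\rangle\to\langle\phi,\pi(w)\psi\rangle$ in probability.*

(b) *Assume (B). Let $w=u^\kappa$, where $u$ is cyclically reduced, has at least two colors and is not a proper power. Then*
$$\mathbf E\operatorname{Tr}U_w\to\sum_{d\mid\kappa}\big(1+\chi(u^d)\big).$$

**Proof.** In (a), the law of large numbers lets us assume that $\phi,\psi$ are bounded. Replacing one observation then changes only $O(|w|)$ terms of the inner product. By the Efron–Stein inequality it suffices to find the limit of the mean.

Follow the letters of $w$ from a starting observation. In (a), Lemma 4.5 shows that walks which meet themselves contribute $O(1/n)$, leaving paths. In (b), closed walks whose image has two independent cycles contribute $o(1)$. Every other closed walk goes $\kappa/d$ times around a cycle spelling $u^d$, for some $d\mid\kappa$.

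Consider such a path or cycle, and now let $\Delta_a$ be the length of the directed arc of edge $a$. We claim that the conditional probability of realizing the pattern, given its vertices, may be replaced by $\exp(-n\sum\Delta_a)$.

Configurations with some $n\Delta_a>M$ contribute $O(e^{-c'M})$, after normalization. Next, discard those in which two vertices not joined by a run of color $i$ lie within $2vM/n$ in coordinate $i$. This restriction adds an edge to the pattern, so they are negligible by Lemma 4.5. In the remaining configurations, arcs of one color are disjoint and contain no vertex of the pattern. By (A), an observation falls in two given arcs of different colors with probability at most
$$\frac Mn\sup_{|J|\le M/n}\int_Jh^2=o(1/n).$$
The claim follows.

After the replacement, each edge acts as convolution with $ne^{-ny}1_{[0,1)}(y)$ or with its reflection. These operators are contractions and converge strongly to the identity. Each change of color acts as a conditional expectation. For a path this gives (1). For a cycle there are at least two Hilbert–Schmidt factors, so the trace converges too. The constants contribute 1 and the centered functions contribute $\chi$. ∎

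**4.5. Counting outliers.** Let $A$ be a pencil and $\rho=\|\pi_0(A)\|$. For $a>\rho$, let $m(a)$ and $m_n(a)$ be the ranks of the spectral projections of $\pi(A)$ and $\pi_n(A)$ outside $[-a,a]$.

**Proposition 4.7.** *The rank $m(a)$ is finite. Under (B), $\mathbf{prob}(m_n(a)=m(a))\to1$ for all but countably many $a>\rho$.*

**Proof.** *Step 1: the lower bound.* For finite $m\le m(a)$, there is an $m$-dimensional space on which $\|\pi(A)x\|>a\|x\|$ for $x\ne0$. We may take it to be spanned by finite combinations of vectors $\pi(w)\phi$. Lemma 4.6(a) gives $\mathbf{prob}(m_n(a)\ge m)\to1$. Proposition 4.1 gives $\mathbf Em_n(a)=O(1)$, so $m(a)$ is finite. It remains to prove, under (B), that $\limsup\mathbf Em_n(a)\le m(a)$.

By Lemma 4.6(b), the functionals in Proposition 4.1 converge on polynomials. They are supported in a fixed interval and uniformly bounded in $C^M$, so they converge to a distribution $\nu$. Write $(z-A)^{-1}=\sum_wG_w(z)w$. For large $z$, the Stieltjes transform of $\nu$ is
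$$\mathcal N(z)=\sum_w\beta(w)\operatorname{tr}G_w(z),$$
where $\beta(e)=-1$ and $\beta(w)=\lim\mathbf E\operatorname{Tr}U_w-1$ otherwise. On conjugates of powers of a generator, $\beta=-1$. We continue $\mathcal N$ to $|z|>\rho$.

*Step 2: first passages.* Expand $G_w$ in walks on the Cayley tree, with $a_0$ as the weight of staying in place. Let $F(w)$ be the generating function, in $1/z$, of the walks from $e$ that reach $w$ for the first time at their last step. Then $G_w=F(w)G_e$, and $F$ is multiplicative along reduced words. Put $\Lambda_i=\sum_{r\ne0}F(g_i^r)$.

For $|z|>\rho$, the real part of $z(z-\pi_0(A))^{-1}$ is at least $1/2$. Hence $G_e$ is invertible, and $F$ is analytic there. The Neumann series gives, locally uniformly,
$$\sum_{|w|=r}\|F(w)\|^2\le C(\rho/|z|)^{2r}.\tag{10}$$
The matrix $(I+\Lambda_i)G_e=\sum_rG_{g_i^r}$ is a limit of compressions of the resolvent, namely to vectors constant on long stretches of color $i$. So $I+\Lambda_i$ is invertible as well.

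Let $\mathcal C\ne\{e\}$ be a conjugacy class. Choose a cyclically reduced representative $w_{\mathcal C}=u^\kappa$ with $\kappa$ maximal, and let $\ell$ be its length. We need the cycle lemma in the form
$$\sum_{w\in\mathcal C}\operatorname{tr}G_w=-\frac1\kappa\frac d{dz}\operatorname{tr}F(w_{\mathcal C}).\tag{11}$$
To prove it, take a walk of $N$ steps ending in $\mathcal C$ and extend its steps periodically in both directions. The extended walk traverses the axis of its endpoint, and makes $\ell$ first visits to axis vertices per period. So exactly $\ell$ of its $N$ cyclic rotations are first passages to a cyclically reduced word. Rotations preserve the trace of the weight. The class has $\ell/\kappa$ cyclically reduced words, all with the same $\operatorname{tr}F$. Comparing coefficients gives (11).

Now write $\beta=\chi+\beta'$, with $\chi=0$ on one-color classes. On multicolored classes, $\beta'$ vanishes unless $\kappa\ge2$, and $|\beta'|\le C\kappa$. By (10) and
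$$\|F(u^\kappa)\|\le\|F(u)\|^2\|F(u^{\kappa-2})\|,$$
their contribution through $\beta'$ is analytic for $|z|>\rho$. So is the contribution of the identity and the one-color classes.

On $\mathbb C^k\otimes\mathbf H$, put $\Lambda=\operatorname{diag}(\Lambda_i\otimes I)$ and $B(z)=I-\Lambda\mathbf K$. A class with $r$ one-color stretches has $r/\kappa$ distinct rotations by stretches. Therefore
$$\sum_{\mathcal C}\kappa^{-1}\chi(w_{\mathcal C})\operatorname{tr}F(w_{\mathcal C})=\sum_{r\ge2}r^{-1}\operatorname{Tr}(\Lambda\mathbf K)^r ,$$
and (11) gives
$$\mathcal N(z)=\operatorname{Tr}\big[(B^{-1}-I)B'\big]+\text{a function analytic on }|z|>\rho .\tag{12}$$
Since $\mathbf K$ is Hilbert–Schmidt, the trace exists. By the analytic Fredholm theorem, $B^{-1}$ is meromorphic on $|z|>\rho$.

*Step 3: residues.* Let $\mathcal R(z)=S^*(z-\pi(A))^{-1}S$, with $S$ regarded as a map into $\mathcal H$. Summing (1) over reduced words gives, for large $z$,
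$$\mathcal R=(\mathbf P+\mathbf PB^{-1}\Lambda\mathbf P)G_e=\mathbf PB^{-1}(I+\Lambda)G_e .$$
Here we used $I+\Lambda=B+\Lambda\mathbf P$. The same relation yields
$$B^{-1}=(I+\Lambda)^{-1}\big[I+\Lambda\mathcal R\,G_e^{-1}(I+\Lambda)^{-1}\big],$$
which extends to all nonreal $z$ with $|z|>\rho$. By the spectral theorem, every pole $z_0$ of $B^{-1}$ is therefore real and simple. Its residue $R$ has rank at most $\dim\ker(z_0-\pi(A))$.

The Laurent expansions of $BB^{-1}=B^{-1}B=I$ give $B(z_0)R=0$ and then $RB'(z_0)R=R$. So $RB'(z_0)$ is an idempotent with the same range as $R$. The residue of (12) is its trace, which equals $\operatorname{rank}R$.

Thus, outside $[-\rho,\rho]$, the distribution $\nu$ consists of point masses, each at most the corresponding multiplicity in $\pi(A)$. If $\pm a$ are not poles, apply $\nu$ to a smooth majorant of $1\{|x|>a\}$ that agrees with it at the poles and vanishes near $[-\rho,\rho]$. This gives $\limsup\mathbf Em_n(a)\le m(a)$. ∎

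The proof shows that the outliers are exactly the points where $B$ is singular. For example, take $A=\sum(g_i+g_i^{-1})$, the adjacency operator of the graph joining rank neighbors. Then $\Lambda_i=2F/(1-F)$ and $z=1/F+(2p-1)F$, with $|F|<(2p-1)^{-1/2}$. An eigenvalue $\lambda$ of $\mathbf P$ makes $B$ singular at $F=1/(2\lambda-1)$. Under (A) and (B), the graph thus attains Friedman's bound $2\sqrt{2p-1}+o(1)$ if and only if $2\lambda_1^+-1\le\sqrt{2p-1}$.

**4.6. Proof of Theorem 2.2.** We use a result of Pisier (1996). Suppose unitaries $u_i$ in a $C^*$-algebra satisfy
$$\Big\|a_0\otimes1+\sum a_i\otimes u_i\Big\|\le\Big\|a_0\otimes1+\sum a_i\otimes\pi_0(g_i)\Big\|$$
for all matrices $a_i$ of all sizes. Then $\pi_0(g_i)\mapsto u_i$ extends to a $*$-homomorphism. In particular, each self-adjoint polynomial in the $u_i$ has its spectrum in the null spectrum. By the usual $2\times2$ dilation, it suffices to check the inequality for pencils.

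*Essential spectrum.* By Proposition 4.7, Pisier's result applies to the $\pi(g_i)$ modulo compact operators. So the essential spectrum of $\pi(Y)$ lies in the null spectrum. Conversely, on balls of $\mathbb F$ far from $e$, the representation $\pi$ acts as an infinite multiple of $\pi_0$. Translating approximate eigenvectors there gives the reverse inclusion.

*Sufficiency of (B).* Every subsequence has a further subsequence along which Lemma 4.6(a) and Proposition 4.7 hold almost surely, for all words and for countable dense sets of functions, pencils and thresholds. Fix such an outcome. Form the Hilbert space ultraproduct of the $\pi_n$ along any free ultrafilter.

By Lemma 4.6(a), the vectors $U_w\phi$, centered, generate a copy of $\pi$. So the ultraproduct is $\pi\oplus\pi'$ for some representation $\pi'$. Let $f$ be continuous and vanish exactly on $[-a,a]$. In the ultraproduct, $f(A)$ has rank at most $\lim m_n(a)=m(a)$, and $\pi$ already accounts for this rank. Hence $\|\pi'(A)\|\le a$, and so $\|\pi'(A)\|\le\|\pi_0(A)\|$ for all pencils.

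By Pisier's result, the spectrum of $\pi'(Y)$ lies in the essential spectrum of $\pi(Y)$. Therefore
$$e_j\big((\pi\oplus\pi')(Y)\big)=e_j(\pi(Y)).$$
By the definition of $e_j$, the left side is the limit of $e_j(\pi_n(Y))$ along the ultrafilter. This proves (2).

*Necessity of (B).* Suppose (B) fails for $i,j,l$. Let $Z$ be the number of pairs of observations that are adjacent in all three orderings. A pair within distance $1/n$ in these coordinates is adjacent with conditional probability at least $(1-3/n)^{n-2}$. So $\mathbf EZ\ge c>0$ along a subsequence.

Also $\mathbf EZ^2=O(1)$. Indeed, each counted pair overlaps a bounded number of others, and disjoint pairs are controlled by products of weights of two-edge cycles (Lemma 4.5). Thus $\mathbf{prob}(Z>0)$ is bounded below along the subsequence.

Passing to a further subsequence, we can fix signs such that, with probability bounded below, the words $u=g_i^{\pm1}g_j^{\pm1}$ and $w=g_i^{\pm1}g_l^{\pm1}$ have a common fixed point $s$. They generate a free group of rank two. For $Y=u+u^{-1}+w+w^{-1}$, Kesten (1959) gives $\|\pi_0(Y)\|=2\sqrt3$. By the first part of the theorem, 4 has finite multiplicity $m\ge0$ for $\pi(Y)$, and $e_{m+1}(\pi(Y))<4$.

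By Lemma 4.6(a), the $m$ eigenvectors yield approximate sample eigenvectors, to any fixed accuracy, with bounded entries and norm of order $\sqrt n$. The centered indicator of $s$ is an exact eigenvector for 4, and it is asymptotically orthogonal to them. On this event $e_{m+1}(\pi_n(Y))=4-o_P(1)$, contradicting (2). ∎

## 5. Estimation

**5.1. General smoothers.** Let $b$ be a Borel function on the unit circle with $0\le b\le1$ and $b(1)=1$. Let $\mathbf M_b$ be the $p\times p$ block operator with zero diagonal and entries $b(g_i)^{1/2}b(g_j)^{1/2}$.

If $b$ is an indicator, $I+\pi_n(\mathbf M_b)$ is the sample APC operator for the ranges of the $b(U_i)$, extended by the identity. In general, the substitution $\phi_i=b(U_i)^{1/2}\psi_i$ turns the penalized criterion of Tan, Buja and Ma (2015), with smoother matrices $b(U_i)$, into its Rayleigh quotient. For continuous $b$, Theorem 2.2 reduces the problem to the following calculation.

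**Proposition 5.1.** *Assume (A), and let $[\theta_-,\theta_+]$ be the convex hull of the spectrum of $I+\pi_0(\mathbf M_b)$. For large $z$, put $f_z=b/(b+z-1)$ and define $\zeta(z)$ and $\mathcal S_z$ by*
$$\frac1{1-p\zeta}=\Big(I-\sum_if_z(\pi_0(g_i))\Big)^{-1}(e,e),\qquad \mathcal S_z(\lambda)=\frac\lambda{1-\zeta(p-\lambda)}-z .$$
*For each eigenvalue $\lambda$ of $\mathbf P$, the function $\mathcal S_z(\lambda)$ continues analytically to $z\notin[\theta_-,\theta_+]$. Counting with multiplicity:*

(a) *For $\theta<\theta_-$, the spectral subspace of $I+\pi(\mathbf M_b)$ below $\theta$ has dimension $\#\{\lambda:\mathcal S_\theta(\lambda)<0\}$.*

(b) *For $\theta>\theta_+$, the spectral subspace above $\theta$ has dimension $\#\{\lambda:\mathcal S_\theta(\lambda)>0\}$.*

(c) *If $\mathbf P\Phi=\lambda\Phi$, $\|\Phi\|=1$ and $z$ is nonreal, then $\langle\Phi,(I+\pi(\mathbf M_b)-z)^{-1}\Phi\rangle=1/\mathcal S_z(\lambda)$.*

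Thus the displacement of an eigenvalue depends only on its value, on $p$ and on the smoother.

**Proof.** Decompose $\mathcal H^p=\mathbf H\oplus\mathbf N$, with $\mathbf N=\bigoplus_i(\mathcal H\ominus H_i)$. On $\mathbf N$, let $D=\operatorname{diag}b(\pi(g_i))^{1/2}$ and $L\psi=\sum_i(D\psi)_i$. Then
$$I+\pi(\mathbf M_b)=\begin{pmatrix}\mathbf P&S^*L\\L^*S&I+L^*L-D^2\end{pmatrix}.$$
The subspace $\mathcal H\ominus H_i$ of $\ell_2(\mathbb F)\otimes H$ reduces $\pi_0(g_i)\otimes I$, which agrees there with $\pi(g_i)$. So the lower right block is a compression of a multiple of the null operator, and its spectrum lies in $[\theta_-,\theta_+]$.

The Schur complement at $z$ is therefore analytic off this interval. For large $z$, the Woodbury identity shows that it equals
$$S^*\Big(I-\sum_if_z(\pi(g_i))(I-P_i)\Big)^{-1}S-z ,$$
where $P_i$ now projects $\mathcal H$ onto $H_i$. To compress the inverse to $H$, eliminate the $p$ branches of words ending in a given color. They do not interact. The $i$th is the corresponding branch of $\pi_0$ tensored with $H\ominus H_i$. Color $i$ therefore contributes $\zeta(I-P_i)$, with the same scalar $\zeta$ as in $\pi_0$. The compression is $(I-\zeta(p-SS^*))^{-1}$, and the Schur complement is $\mathcal S_z(\mathbf P)$.

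By continuation, it stays diagonal in an eigenbasis of $\mathbf P$. Sylvester's law of inertia gives (a) and (b), and block inversion gives (c). ∎

**5.2. Finite-dimensional function spaces.** The trigonometric spaces of Section 3 correspond to the indicator $b_\gamma$ of the arc of relative length $\gamma$ centered at 1.

**Proof of Theorem 3.1.** *The null operator.* Fix $\gamma\in(0,1/p)$. Here $f_z=b_\gamma/z$. Let $g(z)$ be the diagonal resolvent entry of $\sum_ib_\gamma(\pi_0(g_i))$, and put $q=z\zeta$. Then $g^{-1}=z-pq$. Eliminating everything off one line of color $i$ gives
$$g=\frac\gamma{\omega-1}+\frac{1-\gamma}\omega,\qquad\omega=z-(p-1)q .$$
With $\omega=(1-\gamma)u$, these equations become
$$q=\frac{\gamma u}{u-1},\qquad g^{-1}=u(1-q),$$
$$z=T_\gamma(u)=1+(p-2)\gamma+(1-\gamma)(u-1)+\frac{(p-1)\gamma}{u-1}.$$
The last map takes $|u-1|>\tau$ conformally onto the complement of $[\theta_-,\theta_+]$, with $\theta_\pm$ as in Section 3.

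The function $g$ has nonreal boundary values inside this interval. Its only pole is at $z=0$, with residue $1-p\gamma$. So the sum of the $p$ projections has spectrum $\{0\}\cup[\theta_-,\theta_+]$, and its range has von Neumann dimension $p\gamma$. The direct sum of their ranges has the same dimension, so the sum map on it is injective. It follows that $I+\pi_0(\mathbf M_{b_\gamma})$ has spectrum $[\theta_-,\theta_+]$, an interval which contains 1.

*The limit operator.* Substitution gives
$$\mathcal S_z(\lambda)=\frac{z(1-q)(\lambda-u)}{z-q(p-\lambda)}=\frac{z(1-q)(\lambda-u)}{u(1-q)+q\lambda}.\tag{13}$$
Recall that $0\le\lambda\le p$. For $0<u<1-\tau$ we have $z>0$ and $q<0$. For $u>1+\tau$ we have $0<q<1$. In both cases (13) has the sign of $\lambda-u$.

Adjoin infinitely many copies of $\pi_0$ to $\pi$; this does not change the limits in Theorem 2.2. The operator $I+\mathbf M_{b_\gamma}$ is nonnegative. By Proposition 5.1, its $j$th min–max values from below and above are then exactly the two expressions in (a).

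*Passage to the sample.* If $b\le b'$, then $\mathbf M_b=C\mathbf M_{b'}C$ for a self-adjoint contraction $C$. Hence $\max\{e_j(\pm\mathbf M_b),0\}$ is nondecreasing in $b$, in every representation. Choose continuous functions with
$$b_{\gamma-\varepsilon}\le b_-\le b_\gamma\le b_+\le b_{\gamma+\varepsilon}.$$
Apply Theorem 2.2 to $b_\pm$ and let $\varepsilon\to0$. The limits are continuous in $\gamma$, so (a) holds for each fixed $\gamma$. Monotonicity makes it uniform on compact subintervals of $(0,1/p)$.

As $\gamma\to0$, the limits tend to $\lambda_j^\pm$. For fixed $d_0$, the Glivenko–Cantelli theorem and the law of large numbers show that $\hat\lambda_j^\pm(d_0)$ converges to the corresponding eigenvalue of $\mathbf P$ compressed to trigonometric polynomials. This too tends to $\lambda_j^\pm$ as $d_0\to\infty$. Monotonicity between $d_0$ and $\gamma n$ completes the proof of (a).

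*Eigenvectors.* The spectral measure of the sample operator at the normalized sample values of $\Phi$ converges weakly, in probability, to that of the limit operator at $\Phi$. For continuous $b$, the moments converge by Lemma 4.6(a). For $b_{d/n}$, replace the factors in each moment one at a time by continuous functions that differ from them only near the ends of the arc. The errors are small because $\pi(g_i)$ has no eigenvalue other than 1.

If $\lambda$ is simple and $|\lambda-1|>\tau$, exactly one sample eigenvalue approaches $T_\gamma(\lambda)$. The squared cosine therefore converges to the atom of the limit measure there. By (13) and Proposition 5.1(c), this atom is 1 for $\lambda=0$, and otherwise
$$\frac{\lambda T_\gamma'(\lambda)}{T_\gamma(\lambda)\,\big(1-\gamma\lambda/(\lambda-1)\big)} .$$
Both agree with the formula in (b).

If $|\lambda-1|\le\tau$, then $1/\mathcal S_z(\lambda)$ is locally bounded near the real axis, apart from a possible inverse square root singularity at $\theta_\pm$. The limit measure has no atoms, so the largest atom of the sample measure tends to zero. ∎

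## 6. Discussion: extensions and open problems

Theorem 2.2 allows a different smoother for each variable and does not require projections. Calculations like that of Section 5 should therefore be possible for ACE [Breiman and Friedman (1985)] and for backfitting under concurvity.

The smoothers must, however, be translation invariant in the cyclic ranks. Splines on the original scale, boundary corrections and locally adaptive smoothers are not covered. We also do not know whether (A) can be weakened to the Hilbert–Schmidt condition.

Our results are laws of large numbers for fixed $p$. Confidence intervals and formal tests of multiplicity require the fluctuations of the outliers, and an exact sequential test requires those of the noise edge. Both remain open. When (B) fails, one expects additional random outliers generated by short cycles, and their limiting law is unknown.
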